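# Near-Exact Kalman Filtering on $SE(3)$ for Linearised Serial Manipulators: Cost $n^{4/3+\delta}$ and a Matching Memory Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of optimal state estimation is studied for a serial rigid manipulator with $n$ links. The model is Gaussian and linearised about a motion that is revealed online. It has an encoder on every joint and per-link coefficients bounded independently of $n$, and it may include gyroscopes, accelerometers, twist measurements, gyroscope biases and Newton–Euler dynamics. For any fixed $p,\delta>0$, a filter is constructed whose error covariance is within a factor $1+n^{-p}$ of that of the centralised Kalman filter at every sample. It needs $O(n^{4/3+\delta})$ storage and $O(n^{4/3+\delta})$ amortised operations per sample in exact arithmetic, against $O(n^2)$ and $O(n^3)$ for the usual recursion. Both bounds fall to $O(n^{1+\delta})$ when link translations do not enter the model.

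The exponent $4/3$ is sharp for memory. For a planar chain with encoders, twist sensors and a random-walk prior, every filter whose error covariance is within a certain constant factor of the optimum, in the matrix order, must carry $\Omega(n^{4/3})$ bits. For the same chain, a smaller time exponent at sufficiently high polynomial accuracy would give a truly subcubic algorithm for online Boolean matrix–vector multiplication.

## 1 Introduction

Estimating the state of a serial manipulator involves a choice between accuracy and cost. The forward dynamics of an $n$-link chain can be evaluated in $O(n)$ operations (Featherstone, 1983). Its estimation errors are harder to handle, because a sensor on one link responds to every joint upstream of it. The Kalman covariance is dense, and the usual recursion stores $O(n^2)$ numbers and performs $O(n^3)$ operations per sample.

Invariant filtering (Barrau and Bonnabel, 2017) has recently been brought to articulated systems in two ways. Goffin et al. (2026) place all relative link poses in a single Lie group and filter them jointly. Yaqubi, Hejrati and Mattila (2026) avoid the cubic cost with a chain of per-link filters on $SE(3)$, coupled through the Adjoint map. Their design has linear cost but keeps no covariance between links. It raises the question addressed here: how cheaply can the accuracy of the centralised filter be obtained?

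Structured approximations of large Kalman filters are well developed. They use banded information matrices (Khan and Moura, 2008), semiseparable matrices (Rice and Verhaegen, 2009), hierarchical Cholesky factors (Jurek and Katzfuss, 2022) or low-rank covariances (Schmidt et al., 2023). The closest guarantee is that of Massei and Saluzzi (2024), who prove, under numerical-range conditions, that algebraic Riccati equations with quasiseparable coefficients have numerically quasiseparable solutions. That result concerns time-invariant systems.

A moving manipulator presents two further difficulties. Its coefficients change at every sample. It also has modes that persist for about $n^2$ samples, so a short moving horizon does not reproduce the filter. No subquadratic method with a near-exactness guarantee appears to be known in this setting.

Four contributions are made, for the linearised Gaussian model with encoders and bounded coefficients specified in Assumption 1.

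- **(C1)** A forgetting bound is proved that holds along every motion. Given its two ends, a segment of $m$ links remembers only about $m/\sqrt T$ directions of its state after $T$ samples, up to logarithms (Proposition 1).
- **(C2)** The centralised filter is reproduced to any inverse-polynomial accuracy with storage and amortised cost $O(n^{4/3+\delta})$, or $O(n^{1+\delta})$ for rotational models (Theorem 1).
- **(C3)** For a planar chain with twist sensors, $\Omega(n^{4/3})$ bits are necessary for near-optimality in the matrix order (Theorem 2).
- **(C4)** For that chain, online matrix–vector multiplication reduces to near-exact filtering, which gives a conditional lower bound on time with the same exponent (Theorem 3).

The construction draws on nested dissection (George, 1973) with compressed separators (Ho and Ying, 2016), and on the adaptive preconditioning of Dunagan and Harvey (2007). The forgetting bound takes the role that interior regularity has in hierarchical solvers for elliptic equations (Bebendorf and Hackbusch, 2003). The memory bound is related to the quadratic bounds for streaming regression of Dagan, Kur and Shamir (2019).

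Sections 2 and 3 give the model. Section 4 analyses forgetting, Section 5 compresses the past, and Section 6 computes the estimate. Section 7 presents the lower bounds.

## 2 Problem Statement, Notation, and Geometric Preliminaries

### 2.1 System Description

The manipulator has a fixed base and $n$ revolute joints, and is sampled at $k=1,2,\dots$. A reference motion, about which the model is linearised, is revealed one sample at a time. Let $x_{i,k}$ be the deviation of joint $i$ from it. The left-invariant pose error of link $i$ satisfies

$$
\xi_{i,k}=\mathrm{Ad}_{i,k}\,\xi_{i-1,k}+j_i\,x_{i,k},\qquad \xi_{0,k}=0,\qquad
\mathrm{Ad}_{i,k}=\begin{bmatrix}R&0\\ [r]^\times R&R\end{bmatrix}. \tag{1}
$$

Here $j_i$ is the joint screw, and $R$ and $r$ are the reference rotation and offset between links $i-1$ and $i$.

### 2.2 Notation

Throughout, $n$ is sufficiently large. The constants $C,c>0$ do not depend on $n$, the sample or the motion, and $\mathrm{poly}(n)$ denotes a bound $n^{O(1)}$. The *Hessian* of a quadratic function means the matrix of its quadratic part. It is *well conditioned* if its spectrum lies between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. The summation matrix is $(\mathsf Va)_i=\sum_{l\le i}a_l$, and $\mathsf D=\mathsf V^{-1}$.

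Singular values are listed in decreasing order. The following inequalities are used (Horn and Johnson, 1991, Section 3.3):

$$
\begin{gathered}
\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B),\qquad \sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B),\\
\prod_{i\le j}\sigma_i(AB)\le\prod_{i\le j}\sigma_i(A)\sigma_i(B).
\end{gathered}\tag{2}
$$

### 2.3 Singular Values of the Adjoint Chain

**Lemma 1.** *On $m$ consecutive links with bounded offsets, let $\chi_i=\mathrm{Ad}_i\chi_{i-1}+a_i$, starting from zero. The map $a\mapsto\chi$ has $\sigma_j\le C(m/j)^2$. Its rotational part has $\sigma_j\le Cm/j$.*

*Proof.* Express every vector in inertial axes, which is an orthogonal change of coordinates. Then

$$\chi^{\rm rot}=\mathsf Va^{\rm rot},\qquad \chi^{\rm tr}=\mathsf Va^{\rm tr}+\mathsf V\mathsf L\mathsf Va^{\rm rot},$$

where $\mathsf L$ shifts by one link and takes the cross product with the offset, so that $\|\mathsf L\|\le C$. The scalar matrix $\mathsf V$ has norm at most $m$. On vectors that sum to zero over each of $j$ consecutive blocks of length at most $\lceil m/j\rceil$, its norm is at most $\lceil m/j\rceil$. Hence $\sigma_j(\mathsf V)\le Cm/j$, and (2) gives the claim. ∎

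## 3 Stochastic Dynamics and Observation Model

### 3.1 Residual Form

The encoder of joint $i$ reports $x_{i,k}$ plus Gaussian noise. Once the reading is known, estimating $x_{i,k}$ is equivalent to estimating the whitened noise, denoted $e_{i,k}$. If gyroscope biases are estimated, the whitened gyroscope noise is appended to $e_{i,k}$; the bias is then the reading minus the angular velocity and the noise. Subtracting from (1) the pose error implied by the raw encoder readings leaves

$$\chi_{i,k}=\mathrm{Ad}_{i,k}\chi_{i-1,k}+J_{i,k}e_{i,k},\qquad \chi_{0,k}=0, \tag{3}$$

with known matrices $J_{i,k}$. The remaining whitened sensor and process noises of link $i$ are written as a residual

$$
\rho_{i,k}=B_{i,k}\,(e_{i',k'},\chi_{i',k'})_{i'\in\{i,i+1\},\,k-2\le k'\le k}+E_{i,k}\,(\lambda_{i,k},\lambda_{i+1,k})-b_{i,k}. \tag{4}
$$

The vector $b_{i,k}$ is computed from the data. The optional variable $\lambda_{i,k}$ is the deviation of the constraint wrench at joint $i$. Variables with $k\le0$ or $i>n$ are zero, and omitting the index $i$ denotes stacking over links.

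**Assumption 1 (Bounded local Gaussian model).** *There is a constant $\kappa$, independent of $n$, with the following properties.*

1. *The coefficient matrices form an arbitrary deterministic sequence. The per-link dimensions, the link offsets and the norms of $J_{i,k},B_{i,k},E_{i,k}$ are at most $\kappa$. If $\lambda$ is present, the stacked matrix $E_k$ satisfies $|E_k\lambda|\ge n^{-\kappa}|\lambda|$.*
2. *Given the data up to sample $k$, the density of $e_1,\dots,e_k$ is proportional to $\exp(-\Phi_k/2)$, where*
$$\Phi_k=\sum_{l\le k}\Big(|e_l|^2+\min_{\lambda_l}|\rho_l|^2\Big). \tag{5}$$
*At the true value of $e$, each summand has expectation at most $\kappa n$.*

The model is called *rotational* if (4) does not involve the translational part of $\chi$. Encoders, gyroscopes, biases and joint-space motion priors give such a model. Set

$$\beta=\begin{cases}1,&\text{rotational model},\\2,&\text{otherwise},\end{cases}\qquad\gamma=\frac{2\beta}{\beta+1}\in\Big\{1,\frac43\Big\}.$$

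*Remark 1.* When derivatives are sampled by finite differences, twist and acceleration errors are linear in three consecutive pose errors. Gyroscopes, accelerometers, twist sensors and bias random walks therefore have the form (4).

The Newton–Euler equations with independent disturbance wrenches also have this form. By virtual work, minimising over $\lambda_k$ gives the exponent of the joint-space transition density. The condition on $E_k$ holds for bounded wrench covariances, since the constraint wrenches are recovered by a tip-to-base recursion and every product of consecutive Adjoints has norm $O(n)$.

The coefficient bounds require fixed noise levels and bounded reference twists and accelerations. If Newton–Euler rows are included, they also require bounded inertias and reference joint wrenches.

### 3.2 Optimality and Cost

The state $\mathbf s_k=(e_{k-1},e_k)$ determines all joint angles, rates, biases, link poses and twists in $O(n)$ operations. Its posterior mean $\hat{\mathbf s}_k$ and covariance $P_k$ are the outputs of the centralised Kalman filter. An estimate $\tilde{\mathbf s}_k$ is called *$\varepsilon$-optimal* if

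$$\mathbb E\big[(\tilde{\mathbf s}_k-\mathbf s_k)(\tilde{\mathbf s}_k-\mathbf s_k)^\top\big]\preceq(1+\varepsilon)P_k\quad\text{for all }k. \tag{6}$$

By orthogonality, this is equivalent to $\mathbb E[(\tilde{\mathbf s}_k-\hat{\mathbf s}_k)(\tilde{\mathbf s}_k-\hat{\mathbf s}_k)^\top]\preceq\varepsilon P_k$. The property passes to every linear function of the state.

At sample $k$, a filter may read the reference motion and measurements of samples $k-2,k-1,k$. Anything older must be carried in its memory. An operation is an exact arithmetic operation, comparison or square root.

## 4 Forgetting Analysis

### 4.1 Number of Remembered Modes

A single forgetting rate describes only the slowest mode. The next lemma bounds every singular value of the dependence on the past, and permits arbitrary time variation.

**Lemma 2.** *Let $z_0,z_1,\dots$ be a finite Gaussian sequence whose precision is the Hessian of*

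$$\sum_t z_t^\top A_tz_t+\sum_{t\ge1}|K_t'z_{t-1}+K_tz_t|^2,\qquad A_t\succeq I.$$

*Suppose $\sigma_j(K_t)\le\bar\sigma_j$ for a positive nonincreasing sequence $\bar\sigma_j$. Then*

$$\sigma_{2j-1}\big(\mathrm{Cov}(z_t,z_{t+T})\big)\le(1+2/\bar\sigma_j)^{-T/4}.$$

*Proof.* Take the means to be zero. Define $\Lambda_0=A_0$ and

$$z^\top\Lambda_tz=z^\top A_tz+\min_{z'}\big(z'^\top\Lambda_{t-1}z'+|K_t'z'+K_tz|^2\big).$$

Let $z'=\Gamma_tz$ be the minimiser and put $r=K_t'z'+K_tz$. The normal equation $\Lambda_{t-1}z'+K_t'^\top r=0$ gives

$$z'^\top\Lambda_{t-1}z'+|r|^2=r^\top K_tz.$$

For $z$ in a subspace of codimension $j-1$, the right side is at most $\bar\sigma_j(|z|^2+|r|^2)/2$. On that subspace,

$$z^\top\Lambda_tz\ge|z|^2+|r|^2+z'^\top\Lambda_{t-1}z'\ge(1+2/\bar\sigma_j)\,z'^\top\Lambda_{t-1}z'.$$

Thus $\bar\Gamma_t=\Lambda_{t-1}^{1/2}\Gamma_t\Lambda_t^{-1/2}$ satisfies $\sigma_j(\bar\Gamma_t)\le(1+2/\bar\sigma_j)^{-1/2}$.

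Since $\mathbb E[z_{t-1}\mid z_t,z_{t+1},\dots]=\Gamma_tz_t$,

$$\mathrm{Cov}(z_t,z_{t+T})=\Lambda_t^{-1/2}\,\bar\Gamma_{t+1}\cdots\bar\Gamma_{t+T}\,\big[\Lambda_{t+T}^{1/2}\mathrm{Cov}(z_{t+T})\big].$$

The two outer factors have norm at most one, because $\mathrm{Cov}(z_t)\preceq\Lambda_t^{-1}\preceq I$ for every $t$. Apply the product inequality in (2) to the first $2j-1$ singular values, and retain the $j$ factors with index at least $j$. Their product is at most $(1+2/\bar\sigma_j)^{-Tj/2}$. Taking the $(2j-1)$th root proves the claim. ∎

### 4.2 Finite Windows and Relaxed Joints

The constraint (3) is now replaced by a stiff penalty, so that every term of the cost becomes local. Treat $e,\chi,\lambda$ as free variables and define

$$
\zeta_{i,k}=\frac{\chi_{i,k}-\mathrm{Ad}_{i,k}\chi_{i-1,k}-J_{i,k}e_{i,k}}{\vartheta},\qquad
f_{i,k}=|e_{i,k}|^2+|\zeta_{i,k}|^2+|\rho_{i,k}|^2, \tag{7}
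$$

where $\vartheta$ is a fixed negative power of $n$. The term $f_{i,k}$ involves only links $i-1,i,i+1$ and samples $k-2,k-1,k$.

A *window* is opened after every multiple of $2n^3$ samples, including zero, and lasts $4n^3$ samples. Within it, all earlier variables are set to zero. Let $F$ be the sum of the terms (7) received so far in a window, and let $b$ stack their data vectors. At most two windows are open, and estimates are taken from the older one.

Each $b_k$ is first projected orthogonally to the range of $E_k$. This banded least-squares step costs $O(n)$ and only shifts $\lambda_k$. Assumption 1 and Lemma 1 then give $\mathbb E|b|^2\le\mathrm{poly}(n)$.

**Lemma 3.** *The Hessian of $F$ is well conditioned. For every fixed $q$, the power $\vartheta$ can be chosen so that, at every sample, the $\mathbf s_k$ component of the minimiser of $F$ is within $n^{-q}$ of $\hat{\mathbf s}_k$ in mean square. The corresponding block of the inverse Hessian is then also within $n^{-q}$ of $P_k$.*

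*Proof.* Each variable occurs in boundedly many terms, each with Hessian norm $O(\vartheta^{-2})$. Conversely, the homogeneous part of $F$ controls $e$ and $\zeta$ directly, $\chi$ by Lemma 1, and $\lambda$ by the condition on $E_k$. This proves the first claim.

With rigid joints, opening a window after sample $k_0>0$ amounts to conditioning on $\mathbf s_{k_0}=0$. This changes the posterior mean by

$$-\mathrm{Cov}(\mathbf s_k,\mathbf s_{k_0})\,\mathrm{Cov}(\mathbf s_{k_0})^{-1}\,\mathbb E[\mathbf s_{k_0}\mid\text{data}],$$

where the covariances are posterior ones. Apply Lemma 2 to (5) with $z_t=(e_{2t-1},e_{2t})$ and $\bar\sigma_1=Cn^2$, appending an independent standard vector if $k$ is odd. As $k-k_0\ge2n^3$, the first factor has norm at most $\exp(-cn)$. The second is $\mathrm{poly}(n)$, and the third has mean square at most $2\kappa n$. The change of covariance is exponentially small for the same reason.

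Finally, write $F$ in the coordinates $(e,\zeta)$ and eliminate $\lambda$. The resulting Hessian is at least $I$. It differs by at most $\vartheta\,\mathrm{poly}(n)$ from its value at $\vartheta=0$, and the linear term differs by at most $\vartheta\,\mathrm{poly}(n)|b|$, with exponents independent of $\vartheta$. At $\vartheta=0$, the variable $\zeta$ decouples and the rigid problem remains. A sufficiently small $\vartheta$ completes the proof. ∎

### 4.3 Forgetting Within a Segment

Let $\mathcal I$ be an interval of links. A link is *inner* if it and its neighbours all belong to $\mathcal I$. The other links in or adjacent to $\mathcal I$, at most four in number, are *lateral*. Variables of inner links occur only in terms $f_{i,k}$ with $i\in\mathcal I$.

**Proposition 1.** *Let $\mathcal I$ have at most $m$ links. Set its lateral variables to zero, and give its inner variables the density proportional to $\exp(-F/2)$. Let $v_k$ collect $(e,\chi)$ for the inner links at samples $k-1$ and $k$. For even $k$ and $T$,*

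$$\sigma_j\big(\mathrm{Cov}(v_k,v_{k+T})\big)\le\mathrm{poly}(n)\exp\big(-cT(j/m)^\beta\big). \tag{8}$$

*Proof.* Let $z_t$ collect $(e,\zeta)$ for the inner links at samples $2t-1$ and $2t$. The map $z_t\mapsto v_{2t}$ is a bijection of norm $\mathrm{poly}(n)$. The terms $|e|^2+|\zeta|^2$, including the penalty of the distal lateral link, give matrices $A_t\succeq I$.

The residuals (4) are a banded map, with bounded blocks, of $(e,\chi)$. Eliminating the inner $\lambda$ applies an orthogonal projection to them at each sample. Lemma 1 and (2) therefore give the hypothesis of Lemma 2 with $\bar\sigma_j=C(m/j)^\beta$. Only $j\le Cm$ is relevant, and in that range $\log(1+2/\bar\sigma_j)\ge c(j/m)^\beta$. ∎

*Remark 2.* Over $T$ samples, a segment exchanges $O(T)$ numbers with its neighbours. By (8), it passes about $m/T^{1/\beta}$ numbers from its past to its future. The two counts balance at $T=m^{\beta/(\beta+1)}$, and a dense matrix of that dimension has $m^\gamma$ entries.

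## 5 Hierarchical Compression of the Past

### 5.1 Segments and Epochs

Fix an integer $L\ge2$, and let $h$ be the least even integer with $h^{(\beta+1)L}\ge n$. For $0\le\ell\le L$, set

$$m_\ell=h^{(\beta+1)\ell},\qquad T_\ell=h^{\beta\ell},\qquad\text{so that}\quad T_\ell^2=m_\ell^\gamma,\quad n\le m_L\le Cn.$$

At level $\ell$, divide the chain into *segments* of $m_\ell$ links, the last possibly shorter. Divide the window into *epochs* of $T_\ell$ samples. The segments form a tree whose root is the whole chain. Each link is *owned* by the lowest segment for which it is inner, so a segment owns at most $2h^{\beta+1}$ links.

Choose tolerances

$$\mu_L>\dots>\mu_1>\tau_{L-1}>\dots>\tau_1>\tau_0, \tag{9}$$

where $\mu_L=n^{-A}$ for a large constant $A$, and each later entry is the seventh power of its predecessor. The exponents in $\mathrm{poly}(n)$ below may depend on $\vartheta$ and $L$, but not on $A$.

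### 5.2 Per-Segment Algorithm

At the end of its epoch $t$, each segment $\mathcal I$ other than the root sends its parent a *message*, which is a quadratic function of $(a_{t-1},u_t,a_t)$. Here $u_t$ contains the lateral variables occurring in that epoch's terms $f_{i,k}$, $i\in\mathcal I$. The vector $a_t$ is a *summary* of the inner state. At level zero, the summary is empty and the message is $f_{i,k}$, sent on arrival.

At higher levels, let $z_t$ consist of the children's summaries at the end of the epoch, together with $(e,\chi)$ for the owned links at its last two samples. Initially $z_0$ is empty and $Q_0=0$.

**Algorithm 1** (end of epoch $t$ at level $\ell\ge1$; lower levels act first).

1. **Eliminate.** Add the messages received during the epoch. Minimise over all variables except $z_{t-1},u_t,z_t$, and call the result $G_t$.
2. **Select.** Write the terms coupling $z_t$ to the other variables as $2z_t^\top(Xz_{t-1}+X'u_t)$. Scan the columns of $[X,X']$ in order. Keep a column if its distance from the span of those already kept exceeds $\tau_\ell$. Let $U$ be an orthonormal basis of the kept columns.
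3. **Truncate.** In $G_t$, replace $[X,X']$ by $UU^\top[X,X']$. Substitute $z_t=Ua_t+U^\perp a_t^\perp$, where $[U,U^\perp]$ is orthogonal. The terms containing $a_t^\perp$ now form a function $Q_t(a_t,a_t^\perp)$. Retain this function and the orthogonal matrix.
4. **Send.** Pass $\min_{a_{t-1}^\perp}(Q_{t-1}+G_t-Q_t)$ to the parent.

The root performs Step 1 and retains $Q_t=\min_{z_{t-1}}(Q_{t-1}+G_t)$. For the root, $a_t$ is empty and $a_t^\perp=z_t$.

The *stored cost* is the sum of all retained functions $Q$ and all unprocessed messages.

**Lemma 4.** *The stored cost is obtained by exact orthogonal substitutions and partial minimisations from $F$ plus a quadratic perturbation. The perturbation has norm at most $\tau\,\mathrm{poly}(n)$, where $\tau$ is the largest tolerance used. In particular, the stored cost has a well-conditioned Hessian and every minimisation is well defined. The same holds if only the descendants of a given segment act.*

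*Proof.* Step 1 eliminates intermediate summaries, both of whose messages have arrived. It also eliminates variables of owned links that occur in no later term (7). Every earlier term containing these has arrived, since the functions retained by descendants contain no lateral variables. Step 4 eliminates $a_{t-1}^\perp$, which by then occurs only in $Q_{t-1}$ and $G_t$. Each local minimisation is therefore a minimisation of the whole cost, and commutes with the arrival of later terms.

A truncation involves only surviving variables, so it commutes with all earlier minimisations and can be regarded as a perturbation of $F$. A window has polynomially many variables and truncations, which gives the norm bound. Induction on the operations now gives well-conditioning, by Lemma 3 and because principal submatrices and Schur complements inherit spectral bounds. ∎

### 5.3 Size of the Summaries

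**Proposition 2.** *A summary at level $\ell$ has dimension $O(T_\ell\log n)$.*

*Proof.* The matrix $X'$ has $O(T_\ell)$ columns, so it suffices to count the columns kept from $X$.

Let only the proper descendants of $\mathcal I$ act, up to the end of epoch $t$, and set the lateral variables of $\mathcal I$ to zero. What remains is the sum of all messages sent to $\mathcal I$ and the functions retained by its descendants. Messages from earlier epochs share only $z_{t-1}$ with the other terms, and the retained functions together share only $z_t$. Eliminating everything except $(z_t,z_{t-1})$ therefore gives a well-conditioned Hessian

$$\begin{bmatrix}H&X\\X^\top&H'\end{bmatrix}=\Sigma^{-1},\qquad X=-H\,\Sigma_{12}\,\Sigma_{22}^{-1}.$$

By induction on the level, $z_t$ consists of orthonormal linear functionals of the vector $v_k$ of Proposition 1, taken at the end of epoch $t$. Since $T_\ell/m_\ell^\beta=T_\ell^{-\beta}$, Proposition 1 and Lemma 4 give

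$$\sigma_j(X)\le\mathrm{poly}(n)\Big[\exp\big(-c(j/T_\ell)^\beta\big)+\tau_{\ell-1}\Big].$$

By (9), this is at most $\tau_\ell^2$ for all $j>j_0$, where $j_0=O(T_\ell\log n)$.

Suppose that $r\ge j_0$ columns of $X$ are kept. The volume they span is at least $\tau_\ell^r$ and at most $\prod_{j\le r}\sigma_j(X)$. Hence

$$\tau_\ell^r\le\mathrm{poly}(n)^{j_0}\,\tau_\ell^{2(r-j_0)}.$$

As $\tau_\ell\le1/n$, it follows that $r=O(j_0)$. ∎

A segment at level $\ell$ consequently handles $O(h^{\beta+1}T_\ell\log n)$ variables, which is at most $d_\ell=h^4T_\ell$. It stores $O(d_\ell^2)$ numbers and spends $O(d_\ell^3)$ operations per epoch. There are at most $m_L/m_\ell$ such segments. Since $\gamma\ge1$, Algorithm 1 needs in total

$$O(h^8n^\gamma)\ \text{storage},\qquad O(h^{12}n^\gamma)\ \text{amortised operations per sample}. \tag{10}$$

## 6 Kalman Update and Cost Analysis

The estimate is obtained by minimising the stored cost, after the new terms (7) arrive and before Algorithm 1 acts. Direct elimination would cost about $n^2$ per sample when $\beta=2$. This is avoided by using the fact that information only increases as data arrive.

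**Lemma 5.** *Let $\mu\le1/d$ be smaller than an absolute constant. Suppose that $d$-dimensional systems $S_jx=g_j$ arrive in turn, with*

$$\mu I\preceq S_1\preceq S_2\preceq\dots\preceq\mu^{-1}I.$$

*Suppose that products of the current matrix with any vector $v$ are available with error at most $\mu^6|v|$. Then the first $N$ systems can be solved, with errors at most $\mu|g_j|$, using $O((N+d)\log(1/\mu))$ products, $O(d^2)$ further operations per product and $O(d^2)$ storage.*

The proof is given in Appendix A.

**Theorem 1 (Near-Exact Filtering).** *Let Assumption 1 hold, and fix $p,\delta>0$. There is a deterministic causal filter that is $n^{-p}$-optimal, stores $O(n^{\gamma+\delta})$ real numbers, and performs $O(Nn^{\gamma+\delta})$ operations in any $N\ge n^{2/3}$ consecutive samples. Here $\gamma=4/3$ in general and $\gamma=1$ for rotational models.*

*Within the same bounds, the filter returns $P_kv$ with error at most $n^{-p}|v|$ for one given vector $v$ per sample. A slower variant has the same accuracy and carries $O(n^{\gamma+\delta})$ bits in expectation between samples.*

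*Proof.* **Step 1: Tree structure.** During its epoch $t$, call the following variables *private* to a segment: $a_{t-1}^\perp$, the new summaries received in this epoch, and the variables of its owned links in this epoch. The private variables of all segments are coordinates for the stored cost.

The terms held in the subtree of $\mathcal I$ depend on outside variables only through the latest summary and the lateral variables of $\mathcal I$. These are linear functions of variables private to its ancestors. Subtrees of different children are therefore uncoupled in the Hessian.

Let $H_{\mathcal I}$ be the principal submatrix of the Hessian on the subtree of $\mathcal I$. At level $\ell$, a product with $H_{\mathcal I}$ costs $O(h^8m_\ell^\gamma)$, by one downward pass for the variables and one upward pass for the gradient.

Let $S_{\mathcal I}$ be the Schur complement of $H_{\mathcal I}$ on the variables private to $\mathcal I$. A product with $S_{\mathcal I}$ needs $O(1)$ products with $H_{\mathcal I}$ and $O(1)$ solves with $H_{\mathcal J}$ for each child $\mathcal J$. A solve with $H_{\mathcal I}$ needs the same, plus one solve with $S_{\mathcal I}$.

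**Step 2: Monotonicity.** Call an epoch of the children of $\mathcal I$ a *round*. Within a round, the private variables of $\mathcal I$ change only by the addition of new link variables. Pad $S_{\mathcal I}$ with zeros to the fixed dimension $d_\ell$.

Let $S^\circ(k)$ be the value this matrix would have at sample $k$ if Algorithm 1 were suspended from the start of the round. Each new term (7) has a positive semidefinite Hessian, and adding such a term cannot decrease a partial minimum of the homogeneous cost. Hence $S^\circ(k)$ is nondecreasing in $k$.

The substitutions and minimisations actually made in the subtree during the round involve only variables private to proper descendants of $\mathcal I$. These are minimised out of $S_{\mathcal I}$ in any case. The argument of Lemma 4 therefore gives

$$\|S_{\mathcal I}-S^\circ(k)\|\le\tau_{L-1}\,\mathrm{poly}(n).$$

**Step 3: Recursive solution.** In each round, apply Lemma 5 afresh to $S^\circ(k)+\mu_\ell I$, with $\mu=\mu_\ell$. Suppose that solves at level $\ell-1$ have relative error $\mu_{\ell-1}\mathrm{poly}(n)$; at level one there are no such solves. By (9), the products required by Lemma 5 then have error at most $\mu_\ell^6|v|$.

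The unpadded matrix is well conditioned, so the shift by $\mu_\ell I$ changes a solution by a relative amount $\mu_\ell\,\mathrm{poly}(n)$. Solves at level $\ell$ thus have relative error $\mu_\ell\,\mathrm{poly}(n)$, which closes the induction. One solve at the root, followed by a downward pass, yields $\tilde{\mathbf s}_k$. A second right-hand side yields $P_kv$.

**Step 4: Accuracy.** By Lemma 4 and Step 3, the output differs from the $\mathbf s_k$ component of the minimiser of $F$ by at most $\mu_L\mathrm{poly}(n)|b|$. The Hessian of (5) is banded in time with blocks of polynomial norm, so $P_k\succeq I/\mathrm{poly}(n)$ uniformly in $k$. Choosing first $q$ in Lemma 3 and then $A$ sufficiently large gives (6) with $\varepsilon=n^{-p}$, and the bound for $P_kv$.

**Step 5: Operation count.** Let $\nu_\ell$ bound the number of solves per sample at a segment of level $\ell$, averaged over a root epoch. Then $\nu_L=O(1)$. A round has $T_{\ell-1}$ samples and $d_\ell/T_{\ell-1}\le h^6$. By Lemma 5, both $\nu_{\ell-1}$ and the number of products per sample at level $\ell$ are

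$$O\big((\nu_\ell+h^6)\log n\big).$$

All these counts are $O(h^6\log^Ln)=O(h^7)$. Summing the cost of Step 1 over segments gives $O(h^{15}n^\gamma)$ operations per sample, which dominates (10). Since $h=O(n^{1/(2L)})$, it suffices to take $L\ge8/\delta$. A root epoch has $O(n^{2/3})$ samples, which gives the stated amortisation.

**Step 6: Bits.** Round the coefficients of every message, and of the root's $Q_t$, to multiples of $\tau_0$. Carry only the latter and the messages of each segment's current and preceding epochs. Everything else can be recomputed at each sample by Steps 1–3 of Algorithm 1 and direct elimination.

Rounding adds a perturbation of size $\tau_0\,\mathrm{poly}(n)$ to the Hessian and linear term in Lemma 4. Proposition 2 and Step 4 therefore remain valid.

Constant terms can be dropped. All other message coefficients are at most $\mathrm{poly}(n)(1+|b|)$, by induction on the level, since each level applies a bounded number of eliminations with well-conditioned pivots. The same bound holds for the root's $Q_t$, which is the stored cost minus the other retained functions. Each coefficient thus takes $O(\log n)$ bits in expectation. ∎

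## 7 Lower Bounds and Discussion

### 7.1 A Planar Chain with Twist Sensors

Consider a planar chain of unit links, with absolute angles $\phi_{i,k}$ and distal end points $p_{i,k}$. Let $\Delta$ denote the backward difference in $k$. As in the observation model of Yaqubi, Hejrati and Mattila (2026), each link reports its joint angle and its body twist. The twist is sampled as

$$\Delta\phi_{i,k}\qquad\text{and}\qquad R(\phi_{i,k-1})^\top\Delta p_{i,k}.$$

All measurement noises are independent standard Gaussians. The joint deviations are independent standard Gaussian random walks with $x_0=0$. Multiplying all noise levels by a common factor changes nothing below.

The reference angles $\bar\phi$ may be any sequence with $|\bar\phi_{i,k}|\le1/n$, so the reference chain is nearly straight. The linearised model satisfies Assumption 1.

Put $\theta_k=\mathsf Vx_k$ and $y_k=\mathsf V\theta_k$. The position error of link $i$ is $\sum_{l\le i}\theta_l(-\sin\bar\phi_l,\cos\bar\phi_l)$. The posterior precision of the trajectory is therefore the Hessian of

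$$\mathcal E=\sum_k\Big(|x_k|^2+|\Delta x_k|^2+|\Delta\theta_k|^2+|\mathcal R_k(\cos\bar\phi)|^2+|\mathcal R_k(\sin\bar\phi)|^2\Big), \tag{11}$$

where, with $\odot$ the entrywise product,

$$\mathcal R_k(f)=\Delta\mathsf V(f_k\odot\theta_k)-\theta_{k-1}\odot\Delta\mathsf Vf_k.$$

For the straight reference, (11) becomes

$$\mathcal E_0=\sum_k\big(|x_k|^2+|\Delta x_k|^2+|\Delta\theta_k|^2+|\Delta y_k|^2\big). \tag{12}$$

Its Hessian is denoted $\Pi_0$. In this section and Appendices B and C, $P_k$ and (6) refer to $x_k$ alone.

### 7.2 Memory

**Theorem 2 (Memory Lower Bound).** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Suppose that a filter for the linearised planar chain is $\varepsilon_0$-optimal along every reference motion with $|\bar\phi_{i,k}|\le1/n$. Then, at some sample of one of these motions, it carries at least $cn^{4/3}$ bits in expectation. The filter may be randomised and may use unlimited computing time.*

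The proof is given in Appendix B. Bending modes of wavelength $n^{1/3}$ number about $n^{2/3}$ and persist for about $n^{2/3}$ samples. A slight ripple in the reference makes the axial motion of the distal links measure a chosen combination of these modes. A sequence of ripples thus writes a dense matrix of dimension $n^{2/3}$ into the Kalman gain.

### 7.3 Time

In online Boolean matrix–vector multiplication, a $T\times T$ Boolean matrix is given, followed by $T$ Boolean vectors. Each product must be returned before the next vector arrives. Henzinger et al. (2015) conjecture that no randomised algorithm with error probability at most $1/3$ does this in time $O(T^{3-\epsilon})$ for any $\epsilon>0$. The following reduction uses the operations of Section 3.2 and standard Gaussian random numbers.

**Theorem 3 (Reduction for Time).** *For every $0<\delta\le1/3$ there is a $p$ with the following property. Suppose that, for all large $n$, a filter for the linearised planar chain is $n^{-p}$-optimal along the reference motions of Theorem 2, and processes its first $n^{2/3}$ samples in $O(n^{4/3-\delta})$ amortised operations per sample. Then online Boolean matrix–vector multiplication can be solved with error probability at most $1/3$ in $O(T^{3-\delta/2})$ operations.*

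The proof is given in Appendix C. If the conjecture holds in this model of computation, the time exponent of Theorem 1 is optimal.

*Remark 3.* Theorem 2 applies to every architecture. A modular filter holding $o(n^{1/3})$ bits per link cannot be $\varepsilon_0$-optimal, whatever its links exchange within a sample.

*Remark 4.* The lower bounds concern simultaneous near-optimality for all linear functions of the joint angles. They do not exclude cheaper estimation of one quantity, such as the tip position. They also use a translational twist measurement and are not claimed for raw accelerometers. Theorem 1 is asymptotic, its constants are large, and no advantage is claimed for short industrial arms.

## 8 Conclusion

For linearised Gaussian manipulator models with joint encoders and bounded local coefficients, the centralised Kalman filter can be reproduced to inverse-polynomial accuracy in fewer amortised operations than its covariance has entries. The memory exponent of this class is exactly $4/3$. The same exponent is attained in time, where it is optimal conditionally on the hardness of online matrix–vector multiplication. For rotational models, almost linear cost suffices along every admissible motion.

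Remaining questions are the exact exponent with raw accelerometers, the removal of the encoders, and a floating-point implementation with a worst-case bound at each sample.

## Appendix A. Proof of Lemma 5

As in Dunagan and Harvey (2007), every product either advances the solution or improves a preconditioner. The procedure is restarted after every $d$ systems.

**Step 1: Inexact products.** The $j$th product since a restart returns $(S+\Xi_j)v$, where $S$ is the current matrix. The error matrix $\Xi_j$ can be taken symmetric with norm at most $\mu^6$, for example as a scaled reflection. Adding $2j\mu^6v$ gives an exact product with $\hat S_j=S+\Xi_j+2j\mu^6I$. These matrices are nondecreasing in $j$, and $S\preceq\hat S_j\preceq S+3\mu^4I$ while $j\le\mu^{-2}$.

**Step 2: Iteration.** Maintain a matrix $R\preceq\hat S_j$ and its inverse, starting from $R=\mu I$. For a right-hand side $g$, set $x=0$ and $r=g$. While $r\ne0$, form $v=R^{-1}r$ and $\hat S_jv$.

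If $v^\top\hat S_jv\le2v^\top Rv$, make a *descent step*: replace $x$ by $x+v/2$ and $r$ by $r-\hat S_jv/2$. The quantity $\varphi=r^\top\hat S_j^{-1}r$ falls by at least $v^\top Rv/2\ge\varphi/2$. This also shows that $\mu|v|^2\le2\varphi$. Increasing $j$ cannot increase $\varphi$.

Otherwise, put $Y=\hat S_j-R\succeq0$ and replace $R$ by $R+Yvv^\top Y/(v^\top Yv)$. By Cauchy–Schwarz, this preserves $R\preceq\hat S_j$ and multiplies $\det R$ by

$$1+\frac{v^\top YR^{-1}Yv}{v^\top Yv}\ge1+\frac{v^\top Yv}{v^\top Rv}\ge2.$$

The inverse is updated in $O(d^2)$ operations. Since $\mu I\preceq R\preceq2\mu^{-1}I$, at most $d\log_2(2\mu^{-2})$ such updates occur.

**Step 3: Termination.** Stop each solve after $\lceil12\log_2(1/\mu)\rceil$ descent steps. The number of products between restarts is $O(d\log(1/\mu))<\mu^{-2}$, as Step 1 requires. At termination $|r|\le2\mu^5|g|$, and the descent directions satisfy $\sum|v|\le5|g|/\mu$. Hence

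$$|g-Sx|\le|r|+\tfrac32\mu^4\sum|v|\le\mu^2|g|,$$

so $|x-S^{-1}g|\le\mu|g|$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: Slow modes.** Put $w=\lfloor n^{1/3}\rfloor$ and $N=\lfloor n/(4w)\rfloor$. Divide the first $2Nw$ links into $2N$ *cells* of $w$ links. Let $\mathcal A$ be the first $N$ cells and $\mathcal B$ the rest.

Fix a nonzero piecewise polynomial supported in $[1/4,3/4]$, with sufficiently many continuous derivatives. Rescale it to cell $j$, take first differences of its samples, and normalise to a unit vector $\psi_j$. Then $\psi_j$ sums to zero. With $\varphi_j=\mathsf D^\top\psi_j$,

$$|\psi_j|_\infty\le Cw^{-1/2},\quad|\mathsf V^\top\psi_j|\le w,\quad|\varphi_j|\ge c/w,\quad|\mathsf D^r\varphi_j|\le Cw^{-r-1} \tag{13}$$

for each fixed $r\ge0$ needed. Define the mode amplitudes $\alpha_{j,k}=\psi_j^\top\theta_k=\varphi_j^\top y_k$. The horizon is $5T$, where $T=\lfloor\varrho w^2\rfloor\le N$ for a small constant $\varrho$. Write $\mathrm{Cov}_0$ for covariance under $\Pi_0^{-1}$.

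Let $\Omega=\mathrm{diag}(1-i/n)$. The vector $\mathsf D^\top\Omega\theta$ has entries $\theta_i/n-\Omega_{i+1,i+1}x_{i+1}$ for $i<n$ and zero for $i=n$, so its norm is at most $2|x|$. Consequently,

$$\theta_k^\top\Omega\theta_k=\sum_{l\le k}\Delta y_l^\top\mathsf D^\top\Omega(\theta_l+\theta_{l-1})\le2\mathcal E_0.$$

It follows that

$$\sum_{i\le n/2}\theta_{i,k}^2\le4\mathcal E_0,\qquad\mathrm{Cov}_0(\alpha_k)\preceq4I. \tag{14}$$

Next write $\Pi_0=\Pi_y+\Pi'$, where $\Pi_y$ is the Hessian of $\sum|\Delta y_k|^2$. Then

$$0\preceq\Pi_y^{-1}-\Pi_0^{-1}\preceq\Pi_y^{-1}\Pi'\Pi_y^{-1}.$$

Applied to the functional $\alpha_{j,k}$, the matrix $\Pi_y^{-1}$ gives the trajectory $y_l=\min(k,l)\varphi_j$. By (13), the form $\Pi'$ on this trajectory is at most $C(\varrho^3+w^{-2})$. Cauchy–Schwarz therefore gives, for $\varrho$ small enough,

$$\mathrm{Cov}_0(\alpha_{j,k},\alpha_{j,l})\ge T|\varphi_j|^2-C(\varrho^3+w^{-2})\ge c_0>0,\qquad T\le k,l\le5T. \tag{15}$$

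The constant $\varrho$ is now fixed.

**Step 2: Random ripples.** Let $\mathcal T=\{T,T+2,\dots,3T-2\}$, and draw independent uniform signs $s_{j,k}$. For a small constant $\eta$, set

$$\sin\bar\phi_k=\frac{\eta}{\sqrt{nN}}\sum_js_{j,k}\psi_j\quad(k\in\mathcal T),\qquad\bar\phi_k=0\quad(k\notin\mathcal T).$$

By (13), $|\bar\phi_{i,k}|\le C\eta/n\le1/n$.

In (11), replace $\cos\bar\phi$ by one. In $\mathcal R_k(\sin\bar\phi)$, drop the term containing $\theta_{k-1}$, and keep in the $i$th partial sum only the cells lying entirely before link $i$.

The first change is an operator of norm $O(1/n)$ acting on $\theta$, and $\sum_k|\theta_k|^2\le25T^2\mathcal E_0$. The other changes are confined to the cells, because each $\psi_j$ sums to zero. They have norm $O(w/n)$ and act on the first half of $\theta$. By (14), the total squared change in the residuals is at most

$$C\big(T^2/n^2+Tw^2/n^2\big)\mathcal E_0\le Cw^{-2}\mathcal E_0.$$

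The simplified form is $\mathcal E_0$ plus

$$\frac{\eta^2}N\sum_{k\in\mathcal T}\sum_{j,j'}\Theta_{jj'}\,s_{j,k}s_{j',k}\,\alpha_{j,k}\alpha_{j',k},\qquad\Theta_{jj'}=2\Big(1-\frac{w\max(j,j')}n\Big).$$

The matrix $\Theta$ is positive semidefinite, with entries in $[1,2]$. Let $G=\sum_{k\in\mathcal T}G_k$ be the Hessian of this addition. The true posterior covariance $\Sigma_s$ satisfies

$$-Cw^{-1}\Pi_0^{-1}\preceq\Sigma_s-(\Pi_0+G)^{-1}\preceq Cw^{-1}\Pi_0^{-1}. \tag{16}$$

In particular, $\mathrm{Cov}_s(\alpha_k)\preceq5I$.

**Step 3: The covariance records the signs.** Let $\bar\alpha$ be the average of $\alpha_k$ over $4T<k\le5T$. Let $S_{\mathcal A},S_{\mathcal B}$ be the two $N\times T$ sign matrices, and define

$$Z_s=\mathrm{Cov}_s(\alpha_{\mathcal A,5T},\bar\alpha_{\mathcal B}),\qquad Y=S_{\mathcal A}S_{\mathcal B}^\top/N.$$

Then $\|Z_s\|\le5$, $\mathbb EY=0$ and $\mathbb E\|Y\|_F^2=T$. An $N\times T$ matrix of independent signs with $T\le N$ has norm at most $C\sqrt N$, except with probability $2\exp(-N)$ (Vershynin, 2018, Theorem 4.4.5). Thus $\|Y\|\le C$ outside an exponentially unlikely event.

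Put $\hat G=\Pi_0^{-1/2}G\Pi_0^{-1/2}$, define $\hat G_k$ likewise, and expand

$$(I+\hat G)^{-1}=I-\hat G+\hat G^2(I+\hat G)^{-1}.$$

Consider the contributions to $\mathbb E\langle Z_s,Y\rangle$, in the Frobenius inner product. The constant term contributes zero. The error in (16) contributes $O(N/w)$.

For the linear term, let $A^k=\mathrm{Cov}_0(\alpha_{5T},\alpha_k)$ and $B^k=\mathrm{Cov}_0(\alpha_k,\bar\alpha)$. Both have Frobenius norm $O(\sqrt N)$ by (14). Averaging over the signs and using (15) gives the contribution

$$-\frac{\eta^2}{N^2}\sum_{k\in\mathcal T}\sum_{a\in\mathcal A,\,b\in\mathcal B}\Theta_{ab}\big(A^k_{aa}B^k_{bb}+A^k_{ab}B^k_{ab}\big)\le-c_0^2\eta^2T+C.$$

The last term contributes at most $4\,\mathbb E[\|Y\|\operatorname{tr}\hat G^2]$ in absolute value. The matrices $\hat G_k$ are independent and positive semidefinite. By (14), $\operatorname{tr}\hat G_k\le16\eta^2$ and $\|\mathbb E\hat G_k\|\le8\eta^2/N$. Hence

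$$\mathbb E\operatorname{tr}\hat G^2\le C\eta^4(T+T^2/N)\le C\eta^4N.$$

The exceptional event for $\|Y\|$ contributes $o(1)$, since all quantities are polynomially bounded. Fixing $\eta$ small enough gives

$$-\mathbb E\langle Z_s,Y\rangle\ge c_1N,\qquad c_1>0. \tag{17}$$

**Step 4: The memory determines the covariance.** Let $M$ be the memory after sample $4T$. Let $W$ consist of the true deviations up to that sample, its last two measurement vectors, and the filter's random seed. The reference is straight at those last samples, so $W$ is independent of the signs.

Let $n_k^{\rm enc}$ be the encoder noise, and for $b\in\mathcal B$ put

$$\nu_b=\frac{\sum_{k=4T+1}^{5T}(\mathsf V^\top\psi_b)^\top n_k^{\rm enc}}{\sqrt T\,|\mathsf V^\top\psi_b|},\qquad\omega=\frac{\sqrt T}{|\mathsf V^\top\psi_b|}\ge c.$$

The $\nu_b$ are independent standard Gaussians, and $\omega$ does not depend on $b$.

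Let $\hat\alpha$ and $\tilde\alpha$ be the Kalman estimate and the filter's estimate of $\alpha_{\mathcal A,5T}$. Let $\mathcal F$ be generated by the signs, the seed and all noises up to sample $4T$. The coefficient of $n_k^{\rm enc}$ in $\hat\alpha$ is $\mathrm{Cov}_s(\alpha_{\mathcal A,5T},x_k)$. Therefore $\mathbb E[\hat\alpha\nu^\top\mid\mathcal F]=\omega Z_s$. Define

$$\tilde Z=\omega^{-1}\,\mathbb E[\tilde\alpha\nu^\top\mid\mathcal F].$$

The estimate $\tilde\alpha$ is a function of $(M,W)$ and of later noises, which are independent of $\mathcal F$. Thus $\tilde Z$ is a function of $(M,W)$ alone. For every choice of signs, Bessel's inequality and $\varepsilon_0$-optimality give

$$\mathbb E\big[\|\tilde Z-Z_s\|_F^2\mid s\big]\le\omega^{-2}\,\mathbb E\big[|\tilde\alpha-\hat\alpha|^2\mid s\big]\le C\varepsilon_0N.$$

For small enough $\varepsilon_0$, this and (17) imply

$$|\mathbb E\langle\tilde Z,Y\rangle|\ge c_1N/2,\qquad\mathbb E\big[\|\tilde Z\|_F^2\mid s\big]\le CN. \tag{18}$$

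**Step 5: Counting information.** The correlation in (18) is now bounded by mutual information, in the manner of Russo and Zou (2016). Put $\bar S=\mathbb E[S_{\mathcal B}\mid M,W,S_{\mathcal A}]$. The entries of $S_{\mathcal B}$ are independent of each other and of $(W,S_{\mathcal A})$. Pinsker's inequality and the chain rule give

$$\mathbb E\|\bar S\|_F^2\le2\,\mathsf I(S_{\mathcal B};M,W,S_{\mathcal A})\le2\,\mathsf H(M),$$

where $\mathsf I$ and $\mathsf H$ are mutual information and entropy. By (18), $\mathbb E\|S_{\mathcal A}^\top\tilde Z\|_F^2\le CN\,\mathbb E\|S_{\mathcal A}\|^2\le CN^2$. Hence

$$\frac{c_1N}2\le\frac1N\,\big|\mathbb E\langle S_{\mathcal A}^\top\tilde Z,\bar S\rangle\big|\le C\sqrt{\mathsf H(M)}.$$

Thus $\mathsf H(M)\ge cN^2\ge c'n^{4/3}$. The entropy of a binary string is at most a constant multiple of one plus its expected length. The claimed bound therefore holds for at least one choice of signs. ∎

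## Appendix C. Proof of Theorem 3

**Step 1: Encoding the matrix.** Given a $T\times T$ Boolean matrix $\mathsf M$, put $w=\lceil T^{1/(2-\delta/2)}\rceil$ and $n=w^3$. Use the cells of Appendix B. Index the rows $a$ by the first $T$ cells and the columns $b$ by the next $T$. Set $\sin\bar\phi=\eta f$, where $\eta$ is now a sufficiently small fixed power of $1/n$,

$$f_{k_a}=\psi_a+\sum_b\mathsf M_{ab}\psi_b,\qquad k_a=T+2(a-1),$$

and $f$ vanishes at all other samples. The Hessian of (11) is $\Pi=\Pi_0+\eta^2\Pi_2+O(\eta^4\mathrm{poly}(n))$, where $\Pi_2$ is the Hessian of

$$\sum_l\Big(|\mathcal R_l(f)|^2-\Delta y_l^\top\mathcal R_l(f\odot f)\Big). \tag{19}$$

**Step 2: Localisation.** Fix a horizon $k$ with $3T<k\le6T$. Approximate $\Pi_0^{-1}\alpha_{j,k}$ by the trajectory

$$U^j=\sum_{r<r_0}(-\Pi_y^{-1}\Pi')^r\,\Pi_y^{-1}\alpha_{j,k},$$

whose first term is $y_l=l\varphi_j$. In the coordinates $y$, with $\mathsf D_4=(\mathsf D^2)^\top\mathsf D^2$,

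$$\Pi_y^{-1}\Pi'=\mathsf D_4\otimes(\Delta^\top\Delta)^{-1}+(\mathsf D_4+\mathsf D^\top\mathsf D)\otimes I.$$

By (13), the bounds on successive terms and on their spatial differences decrease by a factor $O(T^2w^{-4}+w^{-2})=O(w^{-\delta})$. A fixed $r_0$ therefore makes the approximation error at most $\eta^4$.

At each sample, the vector $y$ of $U^j$ is supported inside cell $j$ and sums to zero. Its $\theta$ has norm $O(T/w^2)$, and its amplitude $\alpha_{j,l}$ is at least $cT/w^2$ for $l\ge T$.

**Step 3: Reading an entry.** Evaluate the bilinear form of (19) on $U^a$ and $U^b$. The second term vanishes: the residual of $U^b$ is zero on cell $a$, while that of $U^a$ is constant on cell $b$, where it is paired with a vector of sum zero.

In the first term, the residual of $U^a$ is nonzero only at samples $k_a$ and $k_a+1$. Beyond cell $a$ it equals $\pm\alpha_{a,k_a}(U^a)$. At those samples the residual of $U^b$ is zero if $\mathsf M_{ab}=0$.

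If $\mathsf M_{ab}=1$, the residual of $U^b$ is zero before cell $b$ and has $\ell^1$ norm $O(w\,T/w^2)$ on that cell. On the at least $n/2$ links beyond it, it equals $\pm\alpha_{b,k_a}(U^b)$, with the same signs as for $U^a$. The bilinear form is then at least $cn(T/w^2)^2\ge1$. Consequently,

$$\mathrm{Cov}(\alpha_{a,k},\alpha_{b,k})=-\eta^2\,\mathsf M_{ab}\,g_{ab}+O(\eta^4\mathrm{poly}(n)),\qquad g_{ab}\ge1.$$

For a Boolean vector $v$, put $u=\sum_bv_b\mathsf V^\top\psi_b$. Then $\psi_a^\top\mathsf VP_ku\le-\eta^2/2$ if entry $a$ of the Boolean product $\mathsf Mv$ is one. Otherwise it is at least $-\eta^2/4$.

**Step 4: Querying the filter.** After sample $3T$, devote three consecutive samples $k,k+1,k+2$ to each query. Let $\mathsf W=I+\mathsf V^\top\mathsf V+(\mathsf V^2)^\top\mathsf V^2$. This matrix is banded in the coordinates $y$, so $\mathsf W^{-1}u$ costs $O(n)$. Add to the three encoder readings

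$$\eta u,\qquad-\eta(\mathsf W^{-1}u+2u),\qquad\eta u.$$

At sample $k$, the Kalman estimate changes by $\eta P_ku$. From sample $k+2$ onwards, the added linear term equals $\Pi$ applied to the trajectory that is $-\eta\mathsf W^{-1}u$ at sample $k+1$ and zero elsewhere. It therefore has no effect on the estimates at later queries.

Run one copy of the filter on simulated data, and another on the same data with these additions. The additions have total norm $o(1)$. As the encoder noises are standard Gaussian, the two data laws have total variation distance $o(1)$.

Since $P_k\preceq I$, Markov's inequality shows that, for large $p$, both copies stay within $\eta^4$ of their Kalman estimates at all $6T$ samples with probability $1-o(1)$. The difference of their outputs then answers every query by Step 3.

Simulation costs $O(n)$ per sample, and $6T\le n^{2/3}$. The total cost is $O(n^{2-\delta})=O(T^{3-\delta/2})$. ∎
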